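\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\weakly}{\xrightarrow{d}}
\newcommand{\inprob}{\overset{P}{\to}}
\newcommand{\est}{\hat{\Psi}_n}
\newcommand{\bootest}{\hat{\Psi}^*_m}
\newcommand{\data}{\mathcal{D}_n}
\newcommand{\csint}{\mathcal{I}_{(m,n,B)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Symmetry of subsample refits implies asymptotic normality\\ and valid cheap subsampling confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheap subsampling confidence intervals are justified by asymptotic linearity, which is hard to verify for estimators that use machine learning. We show that this assumption can be replaced by a symmetry of the refits. Consider any estimator based on i.i.d.\ data whose fluctuations are tight and nondegenerate on a scale that changes by a bounded factor when the sample size doubles. Suppose that its subsample refits are asymptotically symmetric about the full-sample estimate, for subsample fractions in an arbitrarily short interval. We prove that the estimator is then asymptotically normal about its probability limit, with standard error $n^{-k/2+o(1)}$ for an integer $k\geq1$. The cheap subsampling interval has at least nominal asymptotic coverage of that limit for any fixed number of refits. Coverage is exact if and only if $k=1$, which is equivalent to asymptotic linearity with an influence function that may vary slowly with $n$. We do not assume that the subsample distribution converges. Symmetry at the single fraction $1/2$ is not sufficient, and neither is symmetry of the bootstrap with replacement. A second theorem concerns consistent, continuously distributed estimators that satisfy a nondegeneracy condition. If the estimate is asymptotically the median of its refits at all small fractions, then the estimator is asymptotically linear, in the same sense, after a monotone transformation.
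\end{abstract}

{\it Keywords:} asymptotic linearity; bootstrap diagnostics; subsampling; targeted learning.

\section{Introduction}

Resampling is most attractive when an estimator is too complicated to analyse, yet its guarantees usually start from such an analysis. \citet{ohlendorff2025} combined the cheap bootstrap of \citet{lam2022} with a theorem of \citet{wu1990} to obtain confidence intervals from a few refits on subsamples drawn without replacement. Their method accommodates cross-validation inside the estimator, but it assumes asymptotic linearity. For a targeted estimator, the usual proof of that property needs convergence rates for the nuisance learners, which the analyst seldom knows. In this article we ask whether the refits themselves can tell us that the interval is right.

To illustrate the answer, refit an estimator on three random subsamples and discard the refit farthest from the full-sample estimate. Let $p$ be the probability that the other two lie on the same side of the estimate. Ignoring ties, $p\geq1/2$ for every estimator, and $p\to1/2$ for an asymptotically linear one. We prove a converse. Suppose that $p\to1/2$ whenever the subsample fraction tends to a limit between, say, $0.62$ and $0.64$. Under a mild condition on the scale of the estimator (Assumption~\ref{as:scale}), it follows that the estimator is asymptotically normal, that its bias relative to its probability limit is negligible, and that the cheap subsampling interval is asymptotically valid for that limit.

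Recent work on inference from few refits assumes what we derive, or a substitute for it. The $V$-fold jackknife of \citet{li2026} requires asymptotic linearity, possibly with a sample-size dependent influence function. The intervals of \citet{paul2026} require that the resampling law approximates the sampling law. Classical subsampling \citep{politis1994} assumes a limit law centred at the target and uses a vanishing subsample fraction. Converse theorems are available for sample means \citep{gine1989} and for linear statistics \citep{mammen1992}. For general statistics, the closest earlier result that we know is that of \citet{hartigan1975}, who characterized the joint asymptotic normality of a statistic and its subsample values. \citet{beran1997} proposed diagnosing bootstrap failure from the resamples. \citet{cavaliere2025} test the bootstrap law for normality and show that the test is consistent against failures that make this law non-normal.

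We show that, for subsampling, every failure of asymptotic normality or of coverage within Assumption~\ref{as:scale} produces asymmetry. Our hypothesis allows the subsample law to have a random shape and a random scale. The main tool is an analytic continuation lemma, valid for arbitrary statistics, which transfers identities from a short interval of subsample fractions to all fractions. The proof also uses Hoeffding's inequality for a median of subsample estimates, as in robust estimation \citep{minsker2023}. Its last step is inspired by the fourth moment theorems of \citet{dejong1990} and \citet{nualart2005}.

Section~\ref{sec:main} states the results and Section~\ref{sec:app} applies them to targeted estimators. Section~\ref{sec:examples} gives counterexamples to stronger statements.

\section{Symmetry and cheap subsampling}
\label{sec:main}

Let $\data=(O_1,\dots,O_n)$ be i.i.d.\ with law $P$ on $\mathbb{R}^d$, and let $\est$ be a real-valued measurable estimator. It may be randomized, for example through its cross-validation folds. Every fit uses a fresh seed and receives its observations in random order. We write $\bootest$ for the fit on $m<n$ observations drawn from $\data$ without replacement, and $P^*$, $\E^*$ for probability and expectation given $\data$ and $\est$. From $B$ conditionally independent refits, the cheap subsampling interval is
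\[
\csint=\est\pm t_{B,1-\alpha/2}\sqrt{\frac{m}{n-m}}\,S,\qquad
S^2=\frac1B\sum_{b=1}^B(\hat\Psi^*_{(m,b)}-\est)^2 .
\]

\begin{assumption}\label{as:scale}
There are constants $\mu_n$ and $\tau_n>0$ such that $(\est-\mu_n)/\tau_n$ is bounded in probability and has no subsequence converging in probability to a constant, and $\sup_{m\le n\le 2m}|\log(\tau_n/\tau_m)|<\infty$.
\end{assumption}

The assumption holds whenever $\est-\mu_n$ has a nondegenerate limit law at a regularly varying rate. The law and the rate are arbitrary and unknown. The centring $\mu_n$ need not be near the target, so the bias may dominate.

With $D=\bootest-\est$, we measure the asymmetry of the refits by
\[
\delta_{m,n}=\sup_{x>0}\big|P^*(0<D\le x)-P^*(-x\le D<0)\big| .
\]
For $0<a<b<1$, we say that the refits are \emph{symmetric on $(a,b)$} if $\delta_{m,n}\inprob0$ for every sequence $m=m(n)$ with $m/n\to\eta\in(a,b)$. This condition involves no unknown rate or parameter. It can be expressed through three refits.

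\begin{proposition}\label{prop:three}
Let $D_1,D_2,D_3$ be conditionally independent copies of $D$, and put
\[
\rho_{m,n}=\E\big[\sign(D_1)\sign(D_2)\,1\{\max(|D_1|,|D_2|)\le|D_3|\}\big].
\]
Then $\E\delta_{m,n}^3/8\le\rho_{m,n}\le\E\delta_{m,n}^2$.
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{pf:three}.
\end{proof}

When ties and zeros have vanishing probability, $\rho_{m,n}=(2p-1)/3+o(1)$, with $p$ as in the introduction. Symmetry then means that $p\to1/2$.

We call $\est$ \emph{asymptotically linear in the wide sense} at $\theta$ if there are constants $\sigma_n>0$ and functions $\phi_n$ such that
\begin{equation}\label{eq:al}
\frac{\hat\Psi_m-\theta}{\sigma_n}=\frac{\sqrt n}{m}\sum_{i=1}^m\phi_n(O_i)+o_P(1)\qquad\text{whenever } m/n\to\eta\in(0,1].
\end{equation}
Here $\phi_n(O)$ must have mean zero and variance one, and satisfy the Lindeberg condition $\E[\phi_n(O)^2;|\phi_n(O)|>\epsilon\sqrt n]\to0$ for every $\epsilon>0$. Ordinary asymptotic linearity is the case of a fixed $\phi_n$ and $\sigma_n\propto n^{-1/2}$. Our main result is the following.

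\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:scale} holds and that the refits are symmetric on some interval $(a,b)$. Then there are a real number $\theta$, an integer $k\ge1$ and constants $\sigma_n\asymp\tau_n$ with the following properties, for every $\eta\in(0,1)$ and every sequence with $m/n\to\eta$.
\begin{enumerate}
\item[(i)] $(\est-\theta)/\sigma_n\weakly\mathcal N(0,1)$ and $\sigma_n^2/\sigma_m^2\to\eta^k$. In particular, $\sigma_n=n^{-k/2+o(1)}$.
\item[(ii)] The conditional law of $(\bootest-\est)/\sigma_n$ converges weakly in probability to $\mathcal N(0,\eta^{-k}-1)$.
\item[(iii)] For every fixed $B\ge1$, with $t_B$ a Student variable,
\[
P(\theta\in\csint)\to P\Big(|t_B|\le t_{B,1-\alpha/2}\sqrt{1+\eta^{-1}+\dots+\eta^{-(k-1)}}\Big)\ge1-\alpha .
\]
\item[(iv)] $k=1$ if and only if $\est$ is asymptotically linear in the wide sense at $\theta$.
\end{enumerate}
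Conversely, wide-sense asymptotic linearity implies Assumption~\ref{as:scale} and symmetry on every interval.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{pf:main}.
\end{proof}

The existence of a probability limit is part of the conclusion. If $\est$ is consistent for a target $\Psi(P)$, then $\theta=\Psi(P)$. The case $k\ge2$ describes estimators that behave like degenerate $U$-statistics of order $k$ with a normal limit. The influence function must be allowed to depend on $n$. For example, take $\cos(\log\log n)\bar X_n+\sin(\log\log n)\bar Y_n$ for independent standard normal coordinates $X$ and $Y$.

Next, we ask what remains if only the median of the refits is in the right place. This says that the bias-correction constant of \citet{efron1987}, computed from subsamples, tends to zero. Efron's percentile methods are motivated by the postulate that some monotone transformation normalizes the estimator. We derive such a transformation, without Assumption~\ref{as:scale}. Let $\nu_n$ be a median of $\est$ and put
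\[
W_n=n\Var\{P(\est\le\nu_n\mid O_1)\}.
\]
Then $\sqrt{W_n}$ is the largest covariance of $1\{\est\le\nu_n\}$ with a linear statistic of variance one. The nondegeneracy condition below excludes estimators for which this covariance vanishes asymptotically.

\begin{theorem}\label{thm:sign}
Suppose that $\est\inprob\theta$ and that each $\est$ has a continuous distribution function. The following are equivalent.
\begin{enumerate}
\item[(a)] $\limsup W_n>0$, and for some $b>0$ we have $P^*(\bootest\le\est)\inprob1/2$ whenever $m/n\to\eta\in(0,b)$.
\item[(b)] There are nondecreasing functions $g_n$ with $g_n(\theta)\to0$ such that \eqref{eq:al} holds with its left-hand side replaced by $g_n(\hat\Psi_m)$.
\end{enumerate}
In that case, let $m=\lfloor n/2\rfloor$, and fix $B$ and $1\le j\le B/2$. The interval from the $j$th smallest to the $j$th largest of $B$ refits covers $\theta$ with probability tending to $1-2j/(B+1)$.
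\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{pf:sign}.
\end{proof}

Intervals formed from ordered subsample values go back to \citet{hartigan1969}.

\section{Application to targeted estimators}
\label{sec:app}

Estimators of causal parameters usually converge at rate $n^{-1/2}$ or more slowly. For these, Theorem~\ref{thm:main} gives an equivalence.

\begin{corollary}\label{cor}
Let $\est$ be consistent for $\Psi(P)$ and satisfy Assumption~\ref{as:scale} with $\limsup n^{\gamma}\tau_n>0$ for some $\gamma<1$. Then $\est$ is asymptotically linear in the wide sense at $\Psi(P)$ if and only if its refits are symmetric on some interval. In that case $P(\Psi(P)\in\csint)\to1-\alpha$ for every fixed $B$ and $m/n\to\eta\in(0,1)$.
\end{corollary}

\begin{proof}
Since $\tau_n\asymp\sigma_n=n^{-k/2+o(1)}$ under symmetry, the rate condition forces $k=1$.
\end{proof}

Consider a consistent longitudinal targeted estimator with cross-validated learners, as in \citet{ohlendorff2025}. Its linear expansion may fail because the second-order remainder is too large, because the random folds contribute first-order variance, or because extreme weights give a non-normal stable limit. As long as the assumptions of Corollary~\ref{cor} hold, each failure of \eqref{eq:al} has the same symptom. In every interval of fractions there is a sequence of subsample sizes along which $\rho_{m,n}$ does not tend to zero. The same is true of every estimator that satisfies Assumption~\ref{as:scale} with $\tau_n=n^{-1/3}$, even if its limit law is symmetric.

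The symptom can be measured without an influence function. By the Dvoretzky--Kiefer--Wolfowitz inequality, $B$ refits estimate $\delta_{m,n}$ with error $O_P(B^{-1/2})$, uniformly over estimators and distributions.

\section{Counterexamples}
\label{sec:examples}

\paragraph{One fraction is not enough.}
Let $\est$ be the sample mean, with $P(O>x)=x^{-\beta}$ for $x\ge1$ and $1<\beta\le3/2$. Then $\theta=\beta/(\beta-1)$, and Assumption~\ref{as:scale} holds with a stable limit. For even $n$ and $m=n/2$, passing to the complementary subsample changes the sign of $D$. Hence $\delta_{m,n}=0$ exactly.

Nevertheless, the coverage can be arbitrarily small. Fix $\epsilon\in(0,1)$ and put $c=(n/\epsilon)^{1/\beta}$. Outside an event of probability $\epsilon$, the data equal their truncations $O_i1\{O_i\le c\}$. These have mean $\theta-\theta c^{1-\beta}$ and variance at most $3c^{2-\beta}$. For the truncated data, both $\Var(\est)$ and $\E S^2$ are at most $3c^{2-2\beta}/\epsilon$. By Chebyshev's inequality, with probability at least $1-3\epsilon$,
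\[
|\est-\theta|\ge(\theta-\sqrt3/\epsilon)\,c^{1-\beta}\quad\text{and}\quad S\le(\sqrt3/\epsilon)\,c^{1-\beta}.
\]
For $\beta$ close enough to one, the coverage is therefore at most $3\epsilon$.

\paragraph{Sampling with replacement can fail without this symptom.}
Let $\est$ be the mean of the distinct observations, where $P$ is continuous with finite variance $\sigma^2$. On the original data this is the sample mean. The distinct points of a bootstrap sample form a simple random sample of size $(1-e^{-1}+o_P(1))n$. So the bootstrap law of $\sqrt n(\hat\Psi_n^*-\est)$ tends to $\mathcal N(0,\sigma^2/(e-1))$. It is symmetric, but Lam's 95\% interval has limiting coverage close to 86.5\% for large $B$. See \citet{abadie2008} for a related failure of the bootstrap for matching estimators.

\paragraph{A correct median does not imply normality.}
For standard normal data, $\est=\bar O_n^3$ satisfies Assumption~\ref{as:scale} and Theorem~\ref{thm:sign}(b), with $g_n(y)=\sqrt n\,y^{1/3}$. Its limit law is not normal.

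\section{Discussion}

Under Assumption~\ref{as:scale}, symmetry of the refits on a short interval of fractions implies everything needed for the cheap subsampling interval. It also restricts the possible convergence rates to a discrete list. This gives a reason to vary the subsample size when examining refits, and to avoid relying on half-samples alone.

The results are asymptotic and concern a fixed $P$. Symmetry must hold along the whole sequence of sample sizes, and a failure may be visible only along a subsequence and only with probability bounded away from zero. We do not obtain a finite-sample certificate. The theorem of \citet{bahadur1956} rules out a nontrivial one even for the mean over all distributions. The refits also cannot show that the probability limit is the intended causal parameter. We do not know whether, for consistent estimators, one fixed fraction other than $1/2$ can replace the interval in Theorem~\ref{thm:main}.

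\appendix

\section{Analytic continuation in the subsample fraction}
\label{pf:lemma}

In the appendices we write $T_n=\est$ and $T_m^*=\bootest$, and $\E_N^*$ refers to subsampling from $\mathcal D_N$. A statement that holds for all sequences with $m/n\to\eta$ in a compact set holds uniformly over that set, by a subsequence argument. We use this without comment.

Let $f(T_m)$ be square integrable. Let $w_l$ be the variance of the component of order $l$ in the Hoeffding decomposition of $\E[f(T_m)\mid\mathcal D_m]$, so that $\sum_{l\geq1} w_l\le\Var f(T_m)$. The variables $U(N)=\E_N^*f(T_m^*)$, $N\ge m$, are $U$-statistics and form a reverse martingale. We use four standard facts.

\begin{enumerate}
\item[(F1)] The component of order $l$ of $U(N)$ has variance $w_l(m)_l/(N)_l\le w_l(m/N)^l$, where $(m)_l$ is the falling factorial \citep{hoeffding1948}. In particular, $\Var U(N)\le(m/N)\Var f(T_m)$.
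\item[(F2)] If $0\le f\le1$, then $P\{U(N)-\E U(N)\ge x\}\le\exp(-2\lfloor N/m\rfloor x^2)$ for $x>0$ \citep{hoeffding1963}.
\item[(F3)] If $\phi_n$ is as in \eqref{eq:al} and $m/n\to\eta\in(0,1)$, then $\sqrt n$ times the difference between the subsample mean and the sample mean of $\phi_n$ has a conditional law tending in probability to $\mathcal N(0,\eta^{-1}-1)$ \citep{hajek1960}.
\item[(F4)] Let $X_i$ be i.i.d.\ two-valued variables with mean zero and variance one, and let $q\ge2$. There is $\lambda>0$, depending only on $q$ and the law of $X_i$, such that
$\|\sum_I\lambda^{|I|}a_I\prod_{i\in I}X_i\|_q\le(\sum_Ia_I^2)^{1/2}$ for all real $a_I$ \citep[Chapter 10]{odonnell2014}.
\end{enumerate}

\begin{lemma}\label{lem:analytic}
For finitely many $j$, let $m_j/n\to\eta_j>0$, and let $f_j$ be complex functions with $|f_j|\le1$, which may depend on $n$. Put $U_j(N)=\E_N^*f_j(T^*_{m_j})$ and $\bar\eta=\max\eta_j$. Let $F(N)$ be a fixed polynomial in the $U_j(N)$ and their conjugates. If $F(\lfloor yn\rfloor)\inprob0$ for all $y$ in a nonempty open subinterval of $(\bar\eta,\infty)$, then this holds for all $y>\bar\eta$.
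\end{lemma}

\begin{proof}
The quantity $\E|F(\lfloor yn\rfloor)|^2$ is a linear combination of functions of the form
\[
\Phi_n(y)=\E\prod_{j=1}^qU_j(\lfloor yn\rfloor),
\]
after relabelling and allowing repeated, conjugated or constant factors. We may take $q\geq2$. It suffices to show that every subsequence has a further subsequence along which $\Phi_n$ converges to a real-analytic function on $(\bar\eta,\infty)$. The identity theorem then gives the result.

For $N\le N'$, the martingale property gives $\E|U_j(N)-U_j(N')|^2=\Var U_j(N)-\Var U_j(N')$. By (F1), this tends to zero if $N'/N\to1$ and $\limsup m_j/N<1$. Hence, along a subsequence, $\Phi_n$ converges locally uniformly to a continuous function $\Phi$.

Fix $y>\bar\eta$ and $\pi\in(\bar\eta/y,1)$, and put $N=\lfloor yn\rfloor$. For $z\in(\pi,1]$, retain each observation of $\mathcal D_N$ independently with probability $z$. From the retained set, draw $q$ independent subsets $S_1,\dots,S_q$, each including a point with probability $\pi/z$. Let $\xi_{ij}=1\{i\in S_j\}$. Marginally, $S_j$ includes the points independently with probability $\pi$.

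Let $G_j(S)$ be the $U$-statistic $U_j$ computed on the set $S$ if $|S|\ge m_j$, and zero otherwise. With probability tending to one, $|S_j|\ge m_j$. Given the retained set and $|S_j|\geq m_j$, the mean of $G_j(S_j)$ is $U_j$ computed on the retained set. That set is an i.i.d.\ sample of size $yzn+o_P(n)$. Therefore
\begin{equation}\label{eq:thin}
\E\prod_{j=1}^qG_j(S_j)\to\Phi(yz).
\end{equation}

Conditionally on $\mathcal D_N$, expand $G_j$ in the orthonormal basis formed by products of $\chi(\xi)=(\xi-\pi)/\sqrt{\pi(1-\pi)}$:
\[
G_j(S_j)=\sum_{I\subset\{1,\dots,N\}}\hat G_j(I)\prod_{i\in I}\chi(\xi_{ij}),\qquad\sum_I|\hat G_j(I)|^2\le1 .
\]
The coefficients do not depend on $z$. The vectors $(\xi_{i1},\dots,\xi_{iq})$ are independent over $i$, so
\begin{equation}\label{eq:expand}
\E\Big[\prod_jG_j(S_j)\,\Big|\,\mathcal D_N\Big]=\sum_{I_1,\dots,I_q}\prod_j\hat G_j(I_j)\prod_{i=1}^Nc_{l_i}(z),
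\end{equation}
where $l_i$ is the number of sets $I_j$ containing $i$, and
\[
c_l(z)=\frac{z(\pi/z-\pi)^l+(1-z)(-\pi)^l}{\{\pi(1-\pi)\}^{l/2}} .
\]
These functions are holomorphic for $z\ne0$. They satisfy $c_0\equiv1$, $c_1\equiv0$, and $c_l(1)=0$ for $l\ge2$.

Let $X_i$ equal $\sqrt3$ with probability $1/4$ and $-1/\sqrt3$ otherwise. Then $\E X_i=0$, $\E X_i^2=1$, and $\E X_i^l\ge1$ for all $l\ge2$. Take $\lambda$ from (F4). Choose $r\in(0,1-\pi)$, depending only on $\pi$ and $q$, such that $|c_l(z)|\le\lambda^l$ for $2\le l\le q$ and all complex $z$ with $|z-1|<r$. On this disc, $|c_l(z)|\le\lambda^l\E X_1^l$ for $0\le l\le q$. The modulus of the right-hand side of \eqref{eq:expand} is thus at most
\[
\E_X\prod_{j=1}^q\Big(\sum_I\lambda^{|I|}|\hat G_j(I)|\prod_{i\in I}X_i\Big)\le1,
\]
by H\"older's inequality and (F4).

After averaging over $\mathcal D_N$, we obtain holomorphic functions on the disc that are bounded by one. By Montel's theorem and \eqref{eq:thin}, $\Phi$ is analytic on $(y(1-r),y)$. The same $\pi$ and $r$ work for all larger $y$, so these intervals cover $(\bar\eta,\infty)$.
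\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{pf:main}

\subsection*{Step 1: Comparable sample sizes have comparable centres}

Let $m/n\to\eta\in(a,b)$. Both $P^*(T_m^*\ge T_n)$ and $P^*(T_m^*\le T_n)$ are at least $(1-\delta_{m,n})/2$. So $|T_n-\mu_m|>x\tau_m$ implies $P^*(|T_m^*-\mu_m|>x\tau_m)\ge(1-\delta_{m,n})/2$. Markov's inequality gives $T_n-\mu_m=O_P(\tau_m)$, and hence $\mu_n-\mu_m=O(\tau_m)$.

If $m'/m$ has a limit in $(a/b,b/a)$, we can choose $n$ so that both $m/n$ and $m'/n$ have limits in $(a,b)$. Thus $\mu_{m'}-\mu_m=O(\tau_m)$. A bounded number of such steps covers all ratios in $[1,2]$. Iterating over doublings and using Assumption~\ref{as:scale}, we find a constant $C$ with
\begin{equation}\label{eq:poly}
|\mu_m-\mu_n|+\tau_m\le C(n/m)^C\tau_n\qquad\text{for all }m\le n .
\end{equation}
In particular, $(T_m^*-T_n)/\tau_n$ is tight whenever $m/n\to\eta\in(0,1)$.

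\subsection*{Step 2: Symmetry extends to all fractions}

We show that, whenever $m/n\to\eta\in(0,1)$,
\begin{equation}\label{eq:sym}
\E^*h\{(T_m^*-T_n)/\tau_n\}\inprob0\qquad\text{for all bounded, continuous, odd }h .
\end{equation}
By tightness and trigonometric approximation, it suffices to treat $h(x)=\sin(tx)$. For $\eta\in(a,b)$, integration by parts gives, for any $\tau,L>0$,
\[
|\E^*\sin(tD/\tau)|\le(1+|t|L)\,\delta_{m,n}+P^*(|D|>L\tau).
\]
So \eqref{eq:sym} holds on $(a,b)$, with $\tau_n$ replaced by any comparable scale.

Now suppose that \eqref{eq:sym} holds for sizes $m'$ with $m'/n\to\eta'\in(0,1)$, and let $m/n\to\eta\in(0,1)$ with $\eta/\eta'\in(a/b,b/a)$. Put
\[
u_t(N)=\E_N^*e^{it(T_m^*-\mu_n)/\tau_n},\qquad v_t(N)=\E_N^*e^{it(T_{m'}^*-\mu_n)/\tau_n},\qquad X_N=\frac{T_N-\mu_n}{\tau_n}.
\]
There is an open interval of $y$ for which both $\eta/y$ and $\eta'/y$ lie in $(a,b)$. For such $y$ and $N=\lfloor yn\rfloor$, the variables $e^{-itX_N}u_t(N)$ and $e^{-itX_N}v_t(N)$ are real up to $o_P(1)$, for every $t$. The phases cancel in the following product, so for every integer $l\ge1$,
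\[
\operatorname{Im}\Big\{u_t(N)\,\overline{v_{t/l}(N)}^{\,l}\Big\}\inprob0 .
\]
By Lemma~\ref{lem:analytic}, this also holds for $N=n$.

Write $\zeta=e^{-itX_n}u_t(n)$ and $\omega=e^{-itX_n/l}v_{t/l}(n)$. We have shown that $\operatorname{Im}(\zeta\bar\omega^l)\inprob0$, and $\operatorname{Im}\omega\inprob0$ by the hypothesis on $m'$. Hence $(\operatorname{Re}\omega)^l\operatorname{Im}\zeta\inprob0$. By tightness, $\limsup_nP(\operatorname{Re}\omega<1/2)$ is arbitrarily small for large $l$. Therefore $\operatorname{Im}\zeta\inprob0$, which is \eqref{eq:sym} for $m$. Every $\eta\in(0,1)$ is reached from $(a,b)$ in finitely many such steps.

\subsection*{Step 3: Moments}

Let $Y_n=(T_n-\mu_n)/\tau_n$, and choose $C_0$ with $P(|Y_m|>C_0)\le1/8$ for all $m$. Fix an integer $K\ge2$, and put $m=\lfloor n/K\rfloor$ and $U=P^*(|T_m^*-\mu_m|>C_0\tau_m)$. Choose a continuous odd $h$ with $|h|\le1$ and $h(x)=1$ for $x\ge\inf_{n\geq K}\tau_m/\tau_n$, an infimum that is positive.

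On the event $|T_n-\mu_m|>(C_0+1)\tau_m$, we have $|\E^*h(D/\tau_n)|\ge1-2U$. By \eqref{eq:sym}, this event implies $U\ge3/8$, apart from an event of vanishing probability. Now (F2) and \eqref{eq:poly} give a constant $C_1$, independent of $K$, such that
\[
\limsup_nP(|Y_n|>C_1K^{C_1})\le e^{-K/8}.
\]
Consequently $\limsup_n\E\min(|Y_n|,L)^8$ is bounded uniformly in $L$. So there are $L_n\to\infty$ such that $Y_n$, clipped at $\pm L_n$, is bounded in $L^8$.

Clipping changes $T_n$ with probability tending to zero. It affects neither \eqref{eq:sym} nor the conclusions, so from now on $T_n$ denotes the clipped estimator. Redefine $\mu_n=\E T_n$, and put $\sigma_n^2=\Var T_n$ and $Z_n=(T_n-\mu_n)/\sigma_n$ for large $n$. Assumption~\ref{as:scale} gives $\sigma_n\asymp\tau_n$, and $Z_n$ is bounded in $L^8$. The bound \eqref{eq:poly} persists with another constant. By \eqref{eq:sym} and uniform integrability, whenever $m/n\to\eta\in(0,1)$,
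\begin{equation}\label{eq:odd}
\E^*\Big[\frac{T_m^*-T_n}{\sigma_n}\Big]\to0\quad\text{and}\quad\E^*\Big[\Big(\frac{T_m^*-T_n}{\sigma_n}\Big)^3\Big]\to0\qquad\text{in }L^2 .
\end{equation}

\subsection*{Step 4: The limit and the rate}

Taking expectations in \eqref{eq:odd} gives $\mu_m-\mu_n=o(\sigma_n)$, and then
\begin{equation}\label{eq:mart}
\E^*Z_m^*-(\sigma_n/\sigma_m)Z_n\to0\quad\text{in }L^2 .
\end{equation}
Let $w_{n,l}$ be the variance of the component of order $l$ of $\E[Z_n\mid\data]$, so that $\sum_lw_{n,l}\le1$. Comparing total variances and components in \eqref{eq:mart}, we obtain from (F1) that
\begin{equation}\label{eq:weights}
\frac{\sigma_n^2}{\sigma_m^2}=\sum_{l\ge1}w_{m,l}\eta^l+o(1),\qquad
\frac{\sigma_n^2}{\sigma_m^2}\,w_{n,l}=w_{m,l}\eta^l+o(1).
\end{equation}

In particular, $\sigma_{2n}\le\frac34\sigma_n$ for large $n$, and $\sigma_n\to0$. Since $\mu_{2n}-\mu_n=o(\sigma_n)$, the sequence $(\mu_{2^jn})_j$ converges, and its limit is within $o(\sigma_n)$ of $\mu_n$. By \eqref{eq:poly}, the limit does not depend on $n$. We call it $\theta$, so that $\mu_n-\theta=o(\sigma_n)$.

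The ratio $\sigma_n/\sigma_m$ is bounded away from zero. By \eqref{eq:weights}, there is thus a smallest integer $k\geq1$ with $\limsup_nw_{n,k}>0$. The weights of lower order tend to zero. Hence, uniformly for $2m\le n\le4m$,
\begin{equation}\label{eq:recursion}
w_{n,k}\ge\frac{w_{m,k}}{w_{m,k}+(1-w_{m,k})/2}-o(1)=\frac{2w_{m,k}}{1+w_{m,k}}-o(1).
\end{equation}
Choose $c\in(0,1)$ such that $w_{m,k}\ge c$ infinitely often. For one sufficiently large such $m$, \eqref{eq:recursion} gives $w_{n,k}\ge c$ on $[2m,4m]$. By induction this holds on every $[2^jm,4^jm]$, and so for all large $n$. Then $\ell=\liminf_nw_{n,k}$ is positive and satisfies $\ell\ge2\ell/(1+\ell)$. It follows that
\begin{equation}\label{eq:pure}
w_{n,k}\to1\qquad\text{and}\qquad\sigma_n^2/\sigma_m^2\to\eta^k .
\end{equation}

\subsection*{Step 5: Fourth moments}

For finitely many fixed $s>0$, take sample sizes $n_s$ with $n_s/n\to1/s$. Starting with the largest sample, draw each subsequent sample without replacement from the preceding one. Let $M_s=(T_{n_s}-\theta)/\sigma_n$ be computed on the sample of size $n_s$. Let $\mathcal F_s$ be generated by the samples and fits with index at most $s$. We write $\approx$ for equality up to $o(1)$ as $n\to\infty$.

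By Step 4, $M_s=s^{k/2}Z_{n_s}+o(1)$ in $L^8$, so $\E M_s^2\approx s^k$. By \eqref{eq:odd}, if $s<t$ and $V$ is $\mathcal F_s$-measurable and bounded in $L^2$, then
\begin{equation}\label{eq:orth}
\E[V(M_t-M_s)]\approx0,\qquad\E[V(M_t-M_s)^3]\approx0 .
\end{equation}

By \eqref{eq:pure}, $M_t$ is close in $L^2$ to a sum of a completely degenerate kernel over the $k$-subsets of its sample. By \eqref{eq:odd}, $M_s$ is close in $L^2$ to $\binom{n_t}{k}/\binom{n_s}{k}$ times the same sum over the larger sample. Conditioning on the smaller sample and its fit removes every term involving another observation. Therefore $\E[M_sM_t^3]\approx(s/t)^k\E M_t^4$. Expanding $\E[M_s(M_t-M_s)^3]\approx0$, and using $\E[M_s^3M_t]\approx\E M_s^4$, gives
\begin{equation}\label{eq:fourth}
(s/t)^k\,\E M_t^4-3\,\E[M_s^2M_t^2]+2\,\E M_s^4\approx0 .
\end{equation}

Divide \eqref{eq:fourth} by $(st)^k$. The last term is at most $C(s/t)^k+o(1)$. By (F1) and the Cauchy--Schwarz inequality,
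\[
|\operatorname{Cov}(M_s^2,M_t^2)|\le C(st)^k\sqrt{s/t}+o(1),
\]
where $C$ does not depend on $s$ or $t$. Hence $\limsup_n|t^{-2k}\E M_t^4-3|\le C'\sqrt{s/t}$. Since $s$ is arbitrary, $\E M_t^4\approx3t^{2k}$ for every $t$. Substituting this in \eqref{eq:fourth} yields
\begin{equation}\label{eq:gauss}
\E[M_s^2M_t^2]\approx(st)^k+2s^{2k}\qquad(s\le t).
\end{equation}

Let $s<t\le u<v$, $\Delta=M_t-M_s$ and $\Delta'=M_v-M_u$. For $r\le u$, \eqref{eq:orth} and \eqref{eq:gauss} give
\begin{equation}\label{eq:cross}
\E[M_r^2\Delta'^2]\approx\E[M_r^2(M_v^2-M_u^2)]\approx r^k(v^k-u^k).
\end{equation}
For $s\le r\le u$, expand $(M_v-M_r)^3=\{(M_u-M_r)+\Delta'\}^3$, multiply by $M_s$ and take expectations. By \eqref{eq:orth}, the left-hand side and three of the four terms on the right vanish asymptotically. What remains is $\E[M_s(M_u-M_r)\Delta'^2]\approx0$. Subtracting the cases $r=s$ and $r=t$ gives $\E[M_s\Delta\Delta'^2]\approx0$.

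Since $\Delta^2=M_t^2-M_s^2-2M_s\Delta$, we conclude from \eqref{eq:cross} that
\begin{equation}\label{eq:incr}
\E[\Delta^2\Delta'^2]\approx(t^k-s^k)(v^k-u^k).
\end{equation}
Also $\E\Delta^2\approx t^k-s^k$, and expanding $M_t^4=(M_s+\Delta)^4$ gives
\begin{equation}\label{eq:incr4}
\E\Delta^4\approx3t^{2k}-3s^{2k}-6s^k(t^k-s^k)=3(t^k-s^k)^2 .
\end{equation}

\subsection*{Step 6: Normality and coverage}

Fix $s<t$ and put $\Sigma=t^k-s^k$. Divide $[s,t]$ into $J$ intervals on which $r\mapsto r^k$ has equal increments. Let $\Delta_1,\dots,\Delta_J$ be the corresponding increments of $M$. By \eqref{eq:incr} and \eqref{eq:incr4},
\[
\sum_j\E\Delta_j^4\approx\frac{3\Sigma^2}{J},\qquad\E\Big(\sum_j\Delta_j^2-\Sigma\Big)^2\approx\frac{2\Sigma^2}{J}.
\]
For fixed $J$, subtracting from each $\Delta_j$ its conditional mean given the past changes it by $o(1)$ in $L^4$, by \eqref{eq:odd} and the $L^8$ bound. Let $J=J_n\to\infty$ slowly enough. We obtain martingale differences $\tilde\Delta_j$ with
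\[
\sum_j\tilde\Delta_j=M_t-M_s+o_P(1),\qquad\E\max_j\tilde\Delta_j^2\to0,\qquad\sum_j\tilde\Delta_j^2\inprob\Sigma .
\]
The last two conditions imply convergence of the sum to $\mathcal N(0,\Sigma)$ \citep[Theorem 3.2]{hall1980}. Every subsequence has a further subsequence along which they hold almost surely under the conditional law given $\mathcal F_s$. Hence the conditional law of $M_t-M_s$ tends in probability to $\mathcal N(0,t^k-s^k)$.

Taking $s=1$ and $t=1/\eta$, with $n_s=n$ and $n_t=m$, proves (ii). Taking $t=1$ and then letting $s\downarrow0$, with $\E M_s^2\approx s^k$, proves (i).

The refits are conditionally independent, and their conditional limit law is not random. Thus, as in \citet{lam2022}, the vector of $(T_n-\theta)/\sigma_n$ and the $B$ scaled refit deviations converges to a vector of independent normal variables. The ratio of $T_n-\theta$ to $\sqrt{m/(n-m)}\,S$ tends in law to $t_B$ divided by the square root of
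\[
\frac{\eta(\eta^{-k}-1)}{1-\eta}=1+\eta^{-1}+\dots+\eta^{-(k-1)} .
\]
This proves (iii).

\subsection*{Step 7: Linearity and the converse}

If $k=1$, then \eqref{eq:pure} gives $Z_n=n^{-1/2}\sum_{i\le n}\phi_n(O_i)+o(1)$ in $L^2$, where $\phi_n$ is the standardized first projection. The Lindeberg condition follows from (i) by Feller's converse to the central limit theorem. Relation \eqref{eq:mart} gives $\|\phi_m-\phi_n\|_{L^2(P)}\to0$ when $m/n\to\eta<1$. For $\eta=1$, compare both sizes with $\lfloor n/2\rfloor$. The same comparison extends the ratio limit in \eqref{eq:pure} to $\eta=1$. Together these statements give \eqref{eq:al}.

Conversely, suppose that \eqref{eq:al} holds. The Lindeberg theorem and convergence of types give $(T_n-\theta)/\sigma_n\weakly\mathcal N(0,1)$ and $\sigma_n^2/\sigma_m^2\to\eta$. So Assumption~\ref{as:scale} holds. The remainder in \eqref{eq:al} is also negligible conditionally, by Markov's inequality. By (F3), the conditional law of $D/\sigma_n$ has a continuous symmetric limit, and hence $\delta_{m,n}\inprob0$. The ratio limit identifies $k=1$. \qed

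\section{Proof of Theorem \ref{thm:sign}}
\label{pf:sign}

Let $F_m$ be the distribution function of $T_m$, and put $h_m(o)=P(T_m\le\nu_m\mid O_1=o)-1/2$.

\paragraph{A local expansion.}
Consider sizes $m,N\to\infty$ with $\eta=m/N\to0$ and $W_m\ge c>0$. Put $u(y)=P_N^*(T_m^*\le y)$, and suppose that $u(T_N)-1/2=o_P(\sqrt\eta)$. Define
\[
G(y)=\frac{F_m(y)-1/2}{\sqrt{\eta W_m}},\qquad L=-\sqrt{\frac{\eta}{W_m}}\sum_{i=1}^Nh_m(O_i).
\]
The variable $L$ has variance one and its summands are uniformly $O(\sqrt\eta)$. So $L\weakly\mathcal N(0,1)$. We claim that
\begin{equation}\label{eq:local}
G(T_N)=L+o_P(1).
\end{equation}

By (F1), $u(\nu_m)-1/2=-\sqrt{\eta W_m}\,L+O_P(\eta)$. For fixed $x$, use the continuity of $F_m$ to choose $y$ with $G(y)=x$. Again by (F1),
\[
\Var\{u(y)-u(\nu_m)\}\le\eta\,|F_m(y)-1/2|=o(\eta).
\]
Hence $\{u(y)-u(T_N)\}/\sqrt{\eta W_m}=x-L+o_P(1)$. Both $u$ and $G$ are nondecreasing. So, for fixed $\epsilon>0$ and with probability tending to one, $L<x-\epsilon$ implies $G(T_N)\le x$, and $L>x+\epsilon$ implies $G(T_N)\ge x$. A finite grid of values of $x$ proves \eqref{eq:local}.

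There are two consequences. First, $1\{T_N\le\nu_N\}-1\{L\le0\}\inprob0$, so $\liminf W_N\ge1/(2\pi)$. Second, fix $\epsilon\in(0,1/2)$ and let $H_n=\{y:|F_n(y)-1/2|\le\epsilon\}$. By \eqref{eq:local}, $G$ stays bounded on $H_N$. Thus $H_N\subset H_m$ eventually.

\paragraph{From (a) to (b).}
Choose $c\in(0,1/(2\pi))$ with $W_m\ge c$ infinitely often, and fix $\epsilon$. There is an integer $K\geq2$ such that, for all large $m$,
\begin{equation}\label{eq:persist}
W_m\ge c\ \text{ and }\ Km\le N\le K^2m\qquad\text{imply}\qquad W_N\ge c\ \text{ and }\ H_N\subset H_m .
\end{equation}
Otherwise, for each large $K$, we could choose a violating pair with $m\geq K$ so large that $P\{|u(T_N)-1/2|>K^{-2}\}\le1/K$. Since $\sqrt\eta\ge1/K$, these pairs would satisfy the hypotheses of the local expansion and contradict its consequences.

Iterating \eqref{eq:persist} gives $W_N\ge c$ for all large $N$. For large $m$, the closed sets $H_{K^jm}$ are then nested. They contain the medians $\nu_{K^jm}$, which tend to $\theta$ by consistency. So $\theta\in H_m$. Since $\epsilon$ is arbitrary, $F_m(\theta)\to1/2$.

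Finally, put $m_0=\lfloor n/K_n^2\rfloor$. Let $K_n\to\infty$ so slowly that the error in (a) is $o_P(1/K_n)$, uniformly over the pairs $(m_0,N)$ with $n/K_n\le N\le n$. Define
\[
g_n(y)=\frac{F_{m_0}(y)-1/2}{\sqrt{m_0W_{m_0}/n}},\qquad\phi_n=-\sqrt{\frac{m_0}{W_{m_0}}}\,h_{m_0}.
\]
Then $\phi_n$ has mean zero and variance one, and $\sup|\phi_n|=o(\sqrt n)$. Applying \eqref{eq:local} to $(m_0,N)$, with $N/n$ tending to a limit in $(0,1]$, gives
\[
g_n(T_N)=\frac{\sqrt n}{N}\sum_{i=1}^N\phi_n(O_i)+o_P(1).
\]
Since $g_n$ is nondecreasing, $g_n(T_n)\weakly\mathcal N(0,1)$ and $F_n(\theta)\to1/2$, we have $g_n(\theta)\to0$.

\paragraph{From (b) to (a), and coverage.}
By (F3), $g_n(T_m^*)-g_n(T_n)$ has a nondegenerate centred normal conditional limit. Monotonicity gives $P^*(T_m^*\le T_n)\inprob1/2$. The first consequence above applies with $L=n^{-1/2}\sum_{i\le n}\phi_n(O_i)$, and gives $\liminf W_n\ge1/(2\pi)$.

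For $m=\lfloor n/2\rfloor$, the variable $g_n(\theta)-g_n(T_n)$ and the $B$ variables $g_n(T^*_{(m,b)})-g_n(T_n)$ converge jointly to independent standard normals. The limit has no ties. Therefore the rank of $\theta$ among itself and the refits is asymptotically uniform on $\{1,\dots,B+1\}$, which gives the stated coverage. \qed

\section{Proof of Proposition \ref{prop:three}}
\label{pf:three}

Let $A(x)=\E^*[\sign(D)1\{|D|\le x\}]$ and $H(x)=P^*(|D|\le x)$. Then $\delta_{m,n}=\sup_x|A(x)|$. Conditional independence gives $\rho_{m,n}=\E\int A^2\,dH$, which proves the upper bound.

For the lower bound, fix $x$ and put $c=|A(x)|\le H(x)$. The set $\{x'\le x:H(x)-H(x')\le c/2\}$ has $H$-measure at least $c/2$. On this set $|A(x')|\ge c/2$, because $|A(x)-A(x')|\le H(x)-H(x')$. Hence $\int A^2\,dH\ge c^3/8$. Taking the supremum over $x$ and then the expectation completes the proof. \qed

\end{document}
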